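# Sight distance and backpressure control at a shared-lane intersection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backpressure signal control is usually analyzed with one queue per turning movement. Position weighted backpressure (PWBP) was designed for roads on which movements block one another, and it uses turning desires that connected vehicles announce when they enter a road. This paper asks how much capacity those announcements are worth. We treat two opposing single-lane approaches, in slotted time without lost time, with independent and identically distributed turning desires. The controller sees the first $l$ vehicles of each approach.

We prove four results. (i) The capacity region grows strictly with every increase in $l$, from an explicit polygon to a region determined by longest common subsequences of random words. (ii) When one approach carries load $1-\epsilon\ge 1/2$, the capacity of the other exceeds $1/2$ by an amount of order $\min\{\sqrt\epsilon,\ \epsilon\sqrt{l\log(e+1/(\epsilon l))},\ \epsilon l\}$, uniformly in $\epsilon$ and $l$. (iii) The largest loss of capacity caused by finite sight lies between $c/\sqrt l$ and $C\sqrt{\log l/l}$. A backpressure policy that knows neither the demands nor the turning fraction attains the upper bound. (iv) Under balanced demand, symmetric rules built on position weights of fixed polynomial degree, PWBP among them, obtain none of this gain as $l\to\infty$. With equally likely turns they carry at most $0.75+o(1)$ vehicles per slot per approach, while the proposed policy carries at least $0.828-o(1)$.

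**Keywords:** Backpressure, capacity region, shared lanes, connected vehicles, look-ahead, longest common subsequence

## 1 Introduction

Backpressure (BP) control originated in radio networks [15] and was brought to traffic signals in [16, 17]. It needs no knowledge of demand, and it stabilizes every demand that can be stabilized. That guarantee assumes that each turning movement has its own queue of unlimited size; see [3] for a recent review. Capacity-aware BP [8] addresses the limited size of real queues. Li and Jabari [11] pointed out that turning movements also block one another. Their policy, PWBP, weights each vehicle by its position on the road, and connected vehicles supply their turning desires upon entering.

Blocking on a shared lane is well understood when only the leading vehicles are observed. With two queues and two equally likely destinations, throughput is 75% [10]. The effect of communicated intentions on waiting times is studied in [18]. Predicting saturation flows can enlarge the stability region [12], and myopic max-weight rules can fail when decisions alter future service opportunities [4]. To our knowledge, none of this work determines how capacity depends on the distance over which turning desires are known.

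A small example shows why it should. Write $\mathsf L$ for a left turn and $\mathsf T$ for a through movement, and list vehicles from the stop line. Suppose approach $A$ holds $\mathsf{TTTT}$ and the opposing approach $B$ holds $\mathsf{LTTT}$. If $A$ is served first, $B$ stands still. If $A$ waits for one headway, all eight vehicles leave in five headways. The right decision depends on the *order* of the desires. PWBP compares weighted counts, and it starts with $A$.

Vehicles that cross together form a common subsequence of the two strings of desires. This links the problem to the longest common subsequence (LCS) of random words [7]. Three earlier results are close to ours. The best lower bounds on the LCS constant come from recurrences on prefixes of fixed length [9, 13], which can be read as controllers with finite sight. Alexander [2] proved that the mean LCS converges at rate $O(\sqrt{\log n/n})$. Bukh and Dong [6] found the order of the LCS deficit for uniform random words of very unequal length, which corresponds to unlimited sight and equally likely turns in Theorem 3.2.

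This paper determines the value of finite sight for a pair of opposing shared lanes. We find one face of the capacity region exactly for every sight distance, and the order of the capacity gain at every load above one half. We then give a policy, sequence-aware backpressure (SABP), whose worst-case capacity loss is optimal up to a factor $\sqrt{\log l}$. Finally, we show that on long, full roads polynomial position weights do essentially no better than observing the two leading vehicles.

Section 2 gives the model and the policy. Section 3 studies the capacity region, and Section 4 proves the stability of SABP. Section 5 makes the comparison with PWBP, and Section 6 concludes.

## 2 Problem formulation

### 2.1 Notation

Each of the approaches $A$ and $B$ is a single-lane arc with room for $l$ vehicles, fed by a source arc of unlimited storage. Outbound arcs never block. Time is divided into slots of one saturation headway. At the end of each slot, a vehicle arrives at approach $a$ with probability $\lambda_a$, independently of everything else.

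The $k$th vehicles of $A$ and $B$ have turning desires $X_k,Y_k\in\{\mathsf L,\mathsf T\}$. All desires are independent, with probabilities $p_{\mathsf L}=p\in(0,1/2]$ and $p_{\mathsf T}=1-p$. Put
$$h(\omega)=1/p_\omega,\qquad \beta=1/p,\qquad H(j)=\sum_{k\le j}h(Y_k).$$
Thus $1\le h\le\beta$ and $\mathbb E h(Y_k)=2$. We write $X_{1:n}$ for the word $X_1\cdots X_n$. The positive constants $c,C,c_0,l_0$ depend only on $p$, and $c,C$ may change from line to line.

### 2.2 Arc dynamics and intersection control

Let $Q_a(t)$ be the number of vehicles waiting on approach $a$, including its source, after slot $t$. Vehicles keep their order. The first $\min(Q_a,l)$ of them occupy positions $1,2,\dots$ on the arc, and the vehicle in position 1 is the *head*. A vehicle announces its desire when it enters the arc.

In one slot the controller may serve neither head, either head alone, or both heads if their desires agree. There is no lost time. A slot in which $B$ alone is served is called a *hold*. After $t$ slots, $i(t)$ and $j(t)$ vehicles have left $A$ and $B$, and there have been $m(t)\le t-i(t)$ holds.

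A controller has *sight* $l$ if it uses only past arrivals, its own random choices, and desires announced so far. Its decision in state $(i,j)$ therefore involves no desires other than $X_{1:i+l}$ and $Y_{1:j+l}$. We allow $l=\infty$.

The least number of slots needed to reach $(i,j)$ is
$$S(i,j)=i+j-\mathrm{LCS}(X_{1:i},Y_{1:j}).$$
A schedule is *work conserving* if, while both arcs are occupied, it serves at least one head in every slot and both heads whenever they agree. Nothing is lost by this restriction. Given any schedule, record the desire served in each slot, and let each recorded letter release every head with that desire. The new schedule is never behind the old one, and slots that release nobody can be dropped.

### 2.3 Capacity region

**Definition 1.** A controller *stabilizes* $\lambda=(\lambda_A,\lambda_B)$ if, for all initial queue lengths,
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\big(Q_A(t)+Q_B(t)\big)<\infty. \tag{1}$$
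The capacity region $\Lambda_l$ is the closure of the set of demands that can be stabilized with sight $l$. For $0\le a<1$, let $\kappa_l(a)$ be the supremum of those $\lambda_B$ for which $(a,\lambda_B)$ can be stabilized with sight $l$.

Under (1), the mean queues are bounded along some sequence $T\to\infty$. Doob's inequality gives $\mathbb E\max_{j\le T}|H(j)-2j|=O(\sqrt T)$. Hence, along that sequence and in $L^1$,
$$i(T)/T\to\lambda_A,\qquad j(T)/T\to\lambda_B,\qquad H(j(T))/T\to2\lambda_B. \tag{2}$$

To construct controllers we use *routines*. A routine is a control rule for two infinite queues that stops after a time $\tau\ge1$ of finite mean. We require that, given its decisions and the desires it has served, the remaining desires are independent with their original law. Its *rate* is $(\mathbb Ei(\tau),\mathbb Ej(\tau))/\mathbb E\tau$. Choosing at random among routines yields every convex combination of their rates.

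**Lemma 1.** *If a routine of finite sight $l$ has a rate that strictly exceeds $\lambda$ in both coordinates, then $\lambda$ can be stabilized with sight $l$.*

**Proof.** If the routine is still running after $R$ slots, stop it and serve the next $l$ vehicles of each approach one at a time. This clears every desire it has consulted. The result is a routine of bounded duration $\tau'$, whose rate $r$ still exceeds $\lambda$ when $R$ is large.

Run this routine whenever both queues are at least $R+3l$. Otherwise serve the longer queue alone for one slot. Let $V=\frac12(Q_A^2+Q_B^2)$. For some constant $K$, the expected change in $V$ is at most $K-\mathbb E\tau'\sum_a(r_a-\lambda_a)Q_a$ in the first case, and at most $K-(1-\max_a\lambda_a)\max_aQ_a$ in the second. Decision times are a bounded distance apart, so summing these drifts gives (1). ∎

We give two examples with sight one. Under *$A$-priority*, $A$ is served in every slot and $B$ is served when the heads agree. Stopping at the first departure from $B$ gives the rate $(1,\frac12)$. Likewise, $B$-priority gives $(\frac12,1)$.

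Under *left-turn priority*, every left-turning head is served, and the routine ends by serving two through vehicles together. It serves $1/(1-p)$ vehicles per approach on average. Its duration is $1+\max(G,G')$, where $G,G'$ are independent and $\mathbb P(G\ge k)=p^k$. The mean duration is $(1+2p)/(1-p^2)$, so the rate is $(\bar r,\bar r)$ with
$$\bar r=\frac{1+p}{1+2p}.$$

By subadditivity, the limit $\sigma(a,b)=\lim_n n^{-1}\mathbb ES(\lfloor an\rfloor,\lfloor bn\rfloor)$ exists. It is homogeneous, monotone and continuous.

**Theorem 2.1 (Unlimited sight).** *The region $\Lambda_\infty$ equals $\{\lambda\ge0:\sigma(\lambda)\le1\}$, and it is the closure of $\bigcup_{l<\infty}\Lambda_l$.*

**Proof.** For $\lambda>0$, consider the routine that serves $\lfloor n\lambda_A\rfloor$ and $\lfloor n\lambda_B\rfloor$ vehicles in the least possible time. It has finite sight, and its rate tends to $\lambda/\sigma(\lambda)$. Lemma 1 gives one inclusion. Conversely, every controller satisfies $S(i(T),j(T))\le T$, and $S$ changes by at most one when an argument changes by one. So (2) implies $\sigma(\lambda)\le1$. ∎

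For $p=1/2$, the largest balanced demand in $\Lambda_\infty$ is therefore $1/(2-\gamma)$, where $\gamma$ is the binary Chvátal–Sankoff constant. Since $0.7926<\gamma<0.8263$ [9, 13], this demand lies between $0.828$ and $0.853$.

### 2.4 Sequence-aware backpressure (SABP)

SABP is a frame-based max-weight policy in the sense of [14]. At the start of each frame of $l$ slots, it acts as follows.

1. If a queue is shorter than $l$, serve the longer queue alone during the frame.
2. Otherwise, compute the LCS table of the two visible words. Execute a work conserving schedule of $l$ slots that maximizes $Q_Ai+Q_Bj$, where $i$ and $j$ are the numbers of vehicles it serves.

A frame requires $O(l^2)$ operations. The policy uses neither $\lambda$ nor $p$.

## 3 Capacity under limited sight

### 3.1 The gain from holding

Fix a starting state $(i_0,j_0)$, by default $(0,0)$, and let both queues be infinite. Let $g_m(t)$ be the largest $j$ such that $(i_0+t,j)$ can be reached with at most $m$ holds. The map $\phi_t(j)=j+\mathbf 1\{Y_{j+1}=X_{i_0+t}\}$ is nondecreasing. Considering the last slot of a schedule gives
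$$g_m(0)=j_0+m,\qquad g_m(t+1)=\max\{\phi_{t+1}(g_m(t)),\ g_{m-1}(t+1)+1\},$$
with the second entry absent for $m=0$. We call the first entry the *free move* of level $m$. When the second is strictly larger, level $m$ is *pushed*. Particle systems of this kind appear in [5, 6].

By induction, $g_{m-1}(t)<g_m(t)$ and $g_m(t+1)\le g_m(t)+1$. Also, $g_m(t)$ is nondecreasing in $j_0$. Define
$$\Gamma_m(t)=H(g_m(t))-H(j_0)-t.$$
A free move changes $\Gamma_m$ by $h(\omega)\mathbf 1\{X_{i_0+t+1}=\omega\}-1$, where $\omega=Y_{g_m(t)+1}$. Given $Y$ and the earlier $X$'s, this change has mean zero and lies in an interval of length $\beta$. In particular, $\Gamma_0$ is a martingale.

The first lemma converts the gain from a single hold into capacity.

**Lemma 2.** *Let $1\le n\le l<\infty$. Serve $n$ vehicles of $A$ by $A$-priority, but insert one hold if an event $\mathcal E$ occurs. Suppose that $\mathcal E$ and the time of the hold are determined by $X_{1:n}$ and $Y_{1:\min(n+1,l)}$. Let $D$ be the increase in the final value of $H(j)$ due to the hold. If $\mathbb E[D\mid\mathcal E]\ge1$ and $0<2(n+1)\epsilon\le\mathbb P(\mathcal E)$, then*
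$$\kappa_l(1-\epsilon)\ge\tfrac12+\tfrac\epsilon2\big(\mathbb E[D\mid\mathcal E]-1\big).$$

**Proof.** Continue with $A$-priority until $B$ has served $n+1$ vehicles. This defines a routine. Its first part ends with $\mathbb EH(j)=n+\mathbb E[D;\mathcal E]$. In the second part, a head of $B$ with desire $\omega$ takes $h(\omega)$ slots on average. Hence
$$\mathbb E\tau=2(n+1)-\mathbb E[D;\mathcal E]+\mathbb P(\mathcal E)\le2(n+1).$$
The rate $r$ satisfies $1-r_A=\mathbb P(\mathcal E)/\mathbb E\tau\ge\epsilon$ and $r_B-\frac12=\frac12(1-r_A)(\mathbb E[D\mid\mathcal E]-1)$. Mixing with $A$-priority gives every point between $r$ and $(1,\frac12)$. Apply Lemma 1 and let the first coordinate decrease to $1-\epsilon$. ∎

**Lemma 3.** *There is $c_0\in(0,1/3]$ such that, for all integers $s,k\ge1$,*
$$\mathbb P\big(\Gamma_1(2sk)-\Gamma_0(2sk)\ge c_0k\sqrt s\big)\ge c_0^k.$$

**Proof.** Let $\mathcal H_t$ be generated by $X_{1:t}$ and $Y_{1:g_1(t)+1}$. The remaining desires are independent of it. The difference $\Gamma_1-\Gamma_0$ starts positive and can only increase through pushes. So it dominates the martingale whose increments are the differences of the two free moves. These increments are bounded by $\beta$. They have absolute value at least one when the two *heads* $Y_{g_0(t)+1}$ and $Y_{g_1(t)+1}$ differ.

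If the heads agree, both levels advance with probability at least $p$. The new head of level 0 is then $\mathcal H_t$-measurable, while that of level 1 is independent of it. Thus the heads differ at the next step with probability at least $p^2$.

Let $M$ be the martingale increment over $2s$ steps. Given the past, $p^2s\le\mathbb EM^2\le2\beta^2s$, and $\mathbb EM^4\le Cs^2$ by the Azuma–Hoeffding inequality. Hölder's inequality gives $\mathbb EM^+=\frac12\mathbb E|M|\ge c\sqrt s$. The Paley–Zygmund inequality then gives $\mathbb P(M\ge c_0\sqrt s)\ge c_0$. Apply this to $k$ consecutive intervals. ∎

The next lemma limits the gain from any number of holds. It requires no independence between levels.

**Lemma 4.** *For every starting state, all $m,t\ge0$ and $0\le\theta\le p$,*
$$\mathbb E\big[e^{\theta\Gamma_m(t)}\mid Y\big]\le2\exp(4m+2\beta^2\theta^2t).$$

**Proof.** Put $z_k=\Gamma_k-\beta k$ and
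$$\Phi=\sum_{k=0}^m12^{-k}e^{\theta z_k}+2\sum_{k=1}^m12^{-k}e^{\theta(2z_{k-1}-z_k)}.$$
Initially $z_k\le0$ and $2z_{k-1}-z_k\le\beta$, so $\Phi\le(12+2e)/11<2$.

In each step, perform all free moves first, and then the pushes in increasing order of level. The free moves change each exponent by a centered variable with range at most $3\beta\theta$. By Hoeffding's lemma, they multiply $\mathbb E\Phi$ by at most $e^{9\beta^2\theta^2/8}$.

A push moves level $k$ from $g_k(t)$ to $g_k(t)+1=g_{k-1}(t+1)+1$. Raise $z_k$ continuously to its new value. Throughout, $z_k\le z_{k-1}$, because $h\le\beta$. Also $z_k-z_{k+1}\le\beta$, because level $k+1$ stands at $g_k(t)+1$ or beyond. Therefore
$$\frac{\partial\Phi}{\partial z_k}=\theta\,12^{-k}e^{\theta z_k}\Big(1-2e^{2\theta(z_{k-1}-z_k)}+\tfrac13e^{\theta(z_k-z_{k+1})}\Big)\le0,$$
since $1-2+e/3<0$. The last term in the bracket is absent for $k=m$. So pushes never increase $\Phi$. Finally, $e^{\theta\Gamma_m}\le(12e)^m\Phi$ and $12e<e^4$. ∎

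### 3.2 Capacity of the opposing approach

Define
$$\eta_l=\tfrac12\max_{\omega\ne\omega'}\{h(\omega)+(l-1)h(\omega')\}.$$
Thus $\eta_1=\frac1{2p}$ and $\eta_l=\frac1{2(1-p)}+\frac{l-1}{2p}$ for $l\ge2$. When $p=1/2$, we have $\eta_l=l$.

**Theorem 3.1 (An exact face).** *For finite $l$ and $0<\epsilon\le1$,*
$$\kappa_l(1-\epsilon)\le\tfrac12+\eta_l\epsilon,$$
*with equality when $\epsilon\le p^{2l}/(2l+2)$.*

**Proof.** In state $(i,j)$, let $\hat\jmath$ be the count of $B$ that $A$-priority would reach after $l$ more slots. Put $U=H(\hat\jmath)-i-l$, whose initial mean is zero. We condition on the arrivals, the random choices, $X_{1:i+l}$ and $Y_{1:j+l}$. These determine both $U$ and the next decision.

An idle slot leaves $U$ unchanged. If $A$ is served, monotonicity shows that the new $\hat\jmath$ is at most $\hat\jmath+\mathbf 1\{Y_{\hat\jmath+1}=X_{i+l+1}\}$. Since $X_{i+l+1}$ is independent of the past and of $Y$, the mean change in $U$ is at most zero.

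A hold replaces $\hat\jmath$ by some $\hat\jmath\,'\le j+l+1$ and adds $\sum_{\hat\jmath<k\le\hat\jmath'}h(Y_k)$ to $U$. The term $k=j+l+1$ occurs only if the unseen desire $Y_{j+l+1}$ equals $X_{i+l}$. Its mean is therefore at most one. The other terms sum to at most $2\eta_l$:

- If $\hat\jmath>j$, there are at most $l-1$ of them.
- If $\hat\jmath=j$, all visible vehicles of $A$ have the desire $\omega'$ opposite to $\omega=Y_{j+1}$. The first term is then $h(\omega)$, and each later one is $h(\omega')$.

Thus $\mathbb EH(j(T))\le l+\mathbb Ei(T)+(1+2\eta_l)\mathbb Em(T)$. With $\lambda_A=1-\epsilon$, (2) gives $2\lambda_B\le1+2\eta_l\epsilon$.

For equality, take the maximizing pair $\omega,\omega'$. Let $\mathcal E$ be the event that $Y_1=\omega$ and that $X_1,\dots,X_l,Y_2,\dots,Y_l$ all equal $\omega'$. On this event, hold in the first slot. Then $\mathbb P(\mathcal E)\ge p^{2l}$ and $\mathbb E[D\mid\mathcal E]=1+2\eta_l$. Apply Lemma 2 with $n=l$. ∎

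**Corollary 1.** *We have $\Lambda_l\subsetneq\Lambda_{l+1}$ for every finite $l$, and*
$$\Lambda_1=\{\lambda\in[0,1]^2:\ \lambda_A+2p\lambda_B\le1+p,\ \ \lambda_B+2p\lambda_A\le1+p\}.$$

**Proof.** The slopes $\eta_l$ increase strictly. Theorem 3.1 and its mirror image give the two inequalities. The maximal vertices of the polygon are $(1,\frac12)$, $(\bar r,\bar r)$ and $(\frac12,1)$, which are the rates found in Section 2.3. ∎

The exact formula covers only a very short range of loads. The next theorem covers every load of at least one half.

**Theorem 3.2 (The value of sight).** *For $1\le l\le\infty$ and $0<\epsilon\le1/2$,*
$$c\,\Psi\le\kappa_l(1-\epsilon)-\tfrac12\le10\beta\,\Psi,\qquad \Psi=\min\Big\{\sqrt\epsilon,\ \ \epsilon\sqrt{l\log\big(e+\tfrac1{\epsilon l}\big)},\ \ \epsilon l\Big\},$$
*where $\Psi=\sqrt\epsilon$ if $l=\infty$.*

**Proof.** *Lower bound.* We may assume that $l$ is finite, since $\Psi=\sqrt\epsilon$ whenever $l\ge1/\epsilon$. Mixing $A$-priority and $B$-priority gives $\kappa_l(1-\epsilon)\ge\frac12+\epsilon$.

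Let $N=\min\{l-1,\ c_0/(3\epsilon)\}$. If $N<2$, then $\Psi\le C\epsilon$ and we are done. Otherwise put
$$k=\Big\lfloor\min\Big\{\frac N2,\ \frac{\log(1/(3\epsilon N))}{\log(1/c_0)}\Big\}\Big\rfloor\ge1,\qquad s=\Big\lfloor\frac N{2k}\Big\rfloor,\qquad n=2sk.$$
Then $n+1\le l$ and $c_0^k\ge3\epsilon N\ge2(n+1)\epsilon$. Apply Lemma 2 to the event of Lemma 3, placing the hold so as to reach $g_1(n)$. With $z=c_0k\sqrt s$, we obtain
$$\kappa_l(1-\epsilon)-\tfrac12\ge\epsilon\max\{1,(z-1)/2\}\ge\epsilon z/3.$$
Moreover,
$$z\ge\tfrac{c_0}2\sqrt{kN}\ge c\min\big\{N,\sqrt{N\log(1/(3\epsilon N))}\big\}.$$
If $N=c_0/(3\epsilon)$, this is at least $c/\sqrt\epsilon$. If $N=l-1$, use $N\ge l/2$ and $1/(3\epsilon N)\ge\max\{3,1/(3\epsilon l)\}$. In both cases $z\ge c\Psi/\epsilon$.

*Upper bound, first and third terms.* Suppose that $(1-\epsilon,\lambda_B)$ is stabilized. Theorem 3.1 gives $\lambda_B-\frac12\le\beta\epsilon l/2$. Next, $H(j(T))-i(T)\le\Gamma_{m(T)}(i(T))$. Summing Lemma 4 over the possible values of $i(T)$ and $m(T)$ gives
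$$\mathbb E\exp\big(\theta[H(j(T))-i(T)]-4m(T)\big)\le2(T+1)^2e^{2\beta^2\theta^2T}.$$
Take $\theta=p\sqrt\epsilon$. Jensen's inequality and (2) yield $\lambda_B-\frac12\le3\beta\sqrt\epsilon$.

*Upper bound, second term.* Let $u^2=\log(e+1/(\epsilon l))$. We may assume $u\le\sqrt l$, since otherwise the third term is smaller. Fix $T$, and after slot $T$ replace the controller by $A$-priority with infinite queues.

Block $k\ge0$ consists of the slots that begin with $kl\le i<(k+1)l$. Let $J_k$ be the count of $B$ at its start. Let $\hat J_{k+1}$ be the count reached from $(kl,J_k)$ by $l$ slots of $A$-priority, and put $\hat J_0=0$. If block $k$ contains no hold, then $J_{k+1}\le\hat J_{k+1}$.

Let $\mathcal G_k$ be generated by $Y$, the arrivals, the random choices and $X_{1:kl}$. Because the sight is $l$, both $J_k$ and $\hat J_{k+1}$ are $\mathcal G_{k+1}$-measurable. Write $\Gamma^k_m$ for $\Gamma_m$ started from $(kl,\hat J_k)$. Lemma 4 applies to it conditionally on $\mathcal G_k$. The variables $M_k=\Gamma_0^k(l)$ are martingale differences, with $\mathbb E[e^{-\theta M_k}\mid\mathcal G_k]\le e^{\beta^2\theta^2l/8}$. Define
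$$\Xi^k_{s,m}=\Gamma^k_m((s+1)l)-\sum_{k'=k}^{k+s}M_{k'}.$$

Consider the first $R=\lfloor T/l\rfloor+2$ blocks. The last of them contains no hold. Divide them into groups by cutting after every block without a hold. A group consists of blocks $k,\dots,k+s$ and contains $m\ge s$ holds, with $m=0$ if $s=0$. Since $J_k\le\hat J_k$, monotonicity gives
$$H(\hat J_{k+s+1})-H(\hat J_k)-(s+1)l\le\Gamma_m^k((s+1)l).$$
Sum over groups, and note that $\Xi^k_{0,0}=0$ and $j(T)\le\hat J_R$. For any $\mu>0$,
$$H(j(T))\le Rl+\sum_{k<R}M_k+\mu\,m(T)+\sum_{k<R}\ \sum_{m\ge s\ge1}(\Xi^k_{s,m}-\mu m)^+. \tag{3}$$

Choose $\theta=pu/\sqrt l$ and $\mu=12\beta u\sqrt l$. For $m\ge s\ge1$ we have $(s+1)l\le2ml$. Lemma 4 and the Cauchy–Schwarz inequality give
$$\mathbb Ee^{\theta\Xi^k_{s,m}/2}\le\sqrt2\,e^{m(2+3u^2)}\le\sqrt2\,e^{5u^2m}.$$
Use $x^+\le(2/\theta)e^{\theta x/2}$ and $\theta\mu/2=6u^2$. For each $k$, the inner sum in (3) then has mean at most
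$$\frac{2\sqrt2}\theta\sum_{m\ge1}me^{-u^2m}\le8\beta\sqrt l\,e^{-u^2}.$$
Take expectations in (3) and apply (2). Since $e^{-u^2}\le\epsilon l$,
$$2\lambda_B-1\le\mu\epsilon+8\beta e^{-u^2}/\sqrt l\le20\beta\,\epsilon u\sqrt l.\qquad∎$$

With very little spare time, the controller saves its holds for the best possible pattern, and each hold gains order $l$ vehicles. With more spare time it must accept less exceptional patterns, and the gain per hold falls to order $\sqrt l$. Once $l$ is of order $1/\epsilon$, further sight improves the gain by at most a constant factor.

## 4 Stability of SABP

### 4.1 What a frame can serve

Theorem 3.2 shows that the boundary of $\Lambda_\infty$ is vertical at $(1,\frac12)$. A small error in the flow of $A$ can therefore cost much more in the flow of $B$. For this reason we need an estimate that leaves the flow of $A$ unchanged. For $0\le i,j\le l$, put
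$$P_{ij}=\mathbb P(S(i,j)\le l)>0,\qquad I_{ij}=-\log P_{ij}.$$

**Lemma 5.** *For every integer $s\ge1$,*
$$\mathbb P\big(S(i,(j-2s)^+)>l\big)\le4\exp\big(I_{ij}-p^2s^2/(2l)\big).$$

**Proof.** Let $\mathcal U$ be a set of finite words that is closed under insertion of letters, and put $u_n=\mathbb P(X_{1:n}\in\mathcal U)$. We first show that
$$u_n(1-u_{n+s})\le\exp\big(-p^2s^2/(n+s)\big). \tag{4}$$
The argument uses a monotone hitting-time martingale, as in [1]. We may assume that $\mathcal U$ is nonempty. Then $N=\min\{n:X_{1:n}\in\mathcal U\}$ has finite mean.

Let $f(w)$ be the mean number of further letters needed to enter $\mathcal U$ from the word $w$. Closure under insertion gives $f(w\omega)\le f(w)$. For $w\notin\mathcal U$ we also have $\sum_\omega p_\omega(f(w)-f(w\omega))=1$. Hence the martingale $\mathbb E[N\mid X_{1:k}]$ has increments in $[1-\beta,1]$.

At time $n+s$, this martingale is at most $n$ if $N\le n$, and at least $n+s$ if $N>n+s$. Multiply the two Azuma–Hoeffding bounds. Since $(\mathbb EN-n)_+^2+(n+s-\mathbb EN)_+^2\ge s^2/2$, we obtain (4).

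The lemma is trivial if $2s\ge j$, so assume $2s<j$. Put $\Delta(x,y)=|y|-\mathrm{LCS}(x,y)$ and $m=l-i$. Then $S(i,j')\le l$ means $\Delta(X_{1:i},Y_{1:j'})\le m$. Insertions into $x$ cannot increase $\Delta$, and insertions into $y$ cannot decrease it. Let
$$\mathcal D=\{y:\ \mathbb P(\Delta(X_{1:i},y)\le m)\ge P_{ij}/2\}.$$
Then $\mathbb P(Y_{1:j}\in\mathcal D)\ge P_{ij}/2$, and the complement of $\mathcal D$ is closed under insertion. By (4),
$$\mathbb P(Y_{1:j-s}\notin\mathcal D)\le2e^{I_{ij}-p^2s^2/l}.$$
For $y\in\mathcal D$, apply (4) to $\{x:\Delta(x,y)\le m\}$ to get
$$\mathbb P(\Delta(X_{1:i+s},y)>m)\le2e^{I_{ij}-p^2s^2/(2l)}.$$
So $\Delta(X_{1:i+s},Y_{1:j-s})\le m$ except with the stated probability. Deleting the last letter of both words lowers the LCS by at most one, and hence does not increase $\Delta$. Do this $s$ times. ∎

The next lemma uses the block-counting idea of [2].

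**Lemma 6.** *For every $(a,b)\in\Lambda_\infty$, there is a probability distribution on $\{0,\dots,l\}^2$ under which $(i,j)$ has mean at least $(la,lb)$ and $I_{ij}$ has mean at most $2\log(l+1)+1$.*

**Proof.** A sequence of $R$ pairs $(i_k,j_k)$ cuts $X$ and $Y$ into consecutive segments. Call the sequence feasible if each pair of segments can be served in $l$ slots. By independence, this has probability $\exp(-\sum_kI_{i_kj_k})$. There are $(l+1)^{2R}$ sequences. So, with probability at least $1-e^{-R}$, every feasible sequence has average $I$ at most $2\log(l+1)+1$.

Fix $\rho<1$. By Theorem 2.1 and Markov's inequality, $S(\lfloor\rho aRl\rfloor,\lfloor\rho bRl\rfloor)\le Rl$ with probability at least $1-\rho-o(1)$. For large $R$, both events occur at some outcome. Cut the corresponding schedule into $R$ frames and take the empirical distribution of their pairs. Pass to a subsequential limit as $R\to\infty$, and then as $\rho\to1$. ∎

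The desires visible at the start of a frame are biased by earlier decisions. The following lemma controls that bias.

**Lemma 7.** *Let $l\ge l_0$, and let $f(X,Y)\in[0,1]$ satisfy $\mathbb Ef\le l^{-11}$. Suppose that a controller of sight $l$ is work conserving for the $l^4$ slots after time $t$, with both arcs full. Evaluate $f$ on the two sequences of desires not yet served at time $t+l^4$. Its conditional mean, given the past at time $t$, is at most $1/l$.*

**Proof.** Given the past, the desires beyond the first $l$ positions are independent with their original law. If both approaches advance by at least $l$, the remaining sequences are one of at most $l^8$ shifts of those desires. This case contributes at most $l^{-3}$.

Suppose that $A$ advances by less than $l$. Then $B$ advances by more than $l^4-l$. Divide the unseen desires of $B$ into successive shortest stretches that contain both letters. Each has mean length at most $2\beta$. By work conservation, $A$ advances at least once while $B$ passes a stretch. Hence the first $l$ stretches have total length above $l^4-2l\ge l^4/2$. By Markov's inequality, this has probability at most $4\beta l^{-3}$.

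The same bound holds with $A$ and $B$ exchanged. The total is $(1+8\beta)l^{-3}\le1/l$ for large $l$. ∎

### 4.2 Stability and capacity loss

**Theorem 4.1 (Stability of SABP).** *There are $C$ and $l_0$ such that, for $l\ge l_0$, SABP stabilizes every $\lambda$ with $\lambda_A<1$ and*
$$\big(\lambda_A,\ \lambda_B+C\sqrt{\log l/l}\big)\in\Lambda_\infty.$$

**Proof.** Put $s_{ij}=\lceil\beta\sqrt{2l(I_{ij}+16\log l)}\rceil$. Call the visible desires *good* if every pair $(i,(j-2s_{ij})^+)$, with $0\le i,j\le l$, can be served in $l$ slots. By Lemma 5, independent desires fail to be good with probability at most $4(l+1)^2l^{-16}\le l^{-11}$.

Apply Lemma 6 to the point of $\Lambda_\infty$ in the statement. By Jensen's inequality, $2s_{ij}$ has mean at most $C_1\sqrt{l\log l}$, where $C_1$ depends only on $p$. Take $C=C_1+2$. A maximum is at least an average, so in a good frame the departures $(i,j)$ under SABP satisfy
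$$Q_Ai+Q_Bj\ge l\lambda_AQ_A+(l\lambda_B+2)Q_B. \tag{5}$$
In every frame with $\max_aQ_a\ge l$, they also satisfy
$$Q_Ai+Q_Bj\ge l\max_aQ_a. \tag{6}$$

Consider a frame starting at $t\ge l^4$. Condition on the past at time $t-l^4$, and write $Q'=Q(t-l^4)$. Each queue differs from its value in $Q'$ by at most $l^4$. Below, $K$ denotes constants that depend only on $l$.

Suppose first that both coordinates of $Q'$ are at least $l^4+l$. By Lemma 7, the frame is good with probability at least $1-1/l$. Combining (5) and (6) with weights $1-1/l$ and $1/l$ gives, for $l\ge4$,
$$\mathbb E[Q_Ai+Q_Bj]\ge(l\lambda_A+1-\lambda_A)Q_A'+(l\lambda_B+\tfrac12)Q_B'-K.$$
With $V=\frac12(Q_A^2+Q_B^2)$, it follows that
$$\mathbb E[V(t+l)-V(t)]\le K-(1-\lambda_A)Q_A'-\tfrac12Q_B'.$$

Otherwise the shorter queue is bounded by a constant. Then (6) bounds the drift by $K-l(1-\max_a\lambda_a)\max_aQ_a'$. Both arrival rates are below one, so in either case the drift is at most $K-\delta(Q_A'+Q_B')$ for some $\delta>0$. Taking expectations and summing over frames gives (1). ∎

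**Corollary 2.** *For every $l\ge2$,*
$$\frac c{\sqrt l}\le\sup_{0\le a<1}\big(\kappa_\infty(a)-\kappa_l(a)\big)\le C\sqrt{\frac{\log l}l}.$$

**Proof.** The upper bound follows from Theorem 4.1, after enlarging $C$ to cover $l<l_0$. For the lower bound, put $a=1-x/l$ with $0<x\le1/2$. By Theorem 3.2, the difference is at least
$$l^{-1/2}\big(c\sqrt x-10\beta x\sqrt{\log(e+1/x)}\big).$$
The bracket is positive for a small fixed $x$. ∎

## 5 Comparison with position weighted control

For each arc and each desire, consider the sums
$$W_q=\sum_kk^q\,\mathbf 1\{\text{the vehicle in position }k\text{ has that desire}\},\qquad0\le q\le d.$$
A *position weighted rule of degree $d$* is a work conserving controller whose decision is a fixed, possibly randomized, function of these sums and of the desires of the two heads. The rule is *symmetric* if it is unchanged when $A$ and $B$ are exchanged.

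In our model, PWBP [11] gives a movement the weight $\sum_k(l-k+1)/l$, summed over the positions of its vehicles and multiplied by a positive constant. The flux of a movement is one if the head belongs to it, and zero otherwise. So PWBP serves both heads when they agree, and otherwise serves the head whose movement has the larger weight. It has degree one. It is symmetric when both approaches use the same constants and ties are broken uniformly.

**Theorem 5.1 (Position weights on full arcs).** *Let $l\ge l_0$, and consider a position weighted rule of degree $d$. When both arcs are kept full, its long-run discharge rates are almost surely constants $r_A,r_B$, and*
$$\max\{r_A+2pr_B,\ r_B+2pr_A\}\le1+p+4(d+1)\sqrt{\log l/l}. \tag{7}$$
*The rule does not stabilize any $\lambda$ with $\lambda_A>r_A$ and $\lambda_B>r_B$.*

**Proof.** *Existence of the rates.* The contents of the full arcs form a finite Markov chain. From any state, let the entering desires alternate on both arcs. By work conservation both approaches keep advancing, so both arcs eventually hold alternating words. After at most one more slot, those words are equal. If only through vehicles enter from then on, the chain reaches the state with no left turns.

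The chain therefore has a single recurrent class, and the ergodic theorem gives $r_A$ and $r_B$.

*The bound.* Put $\xi_t=h(\omega)$ if both heads have desire $\omega$ in slot $t$, and $\xi_t=0$ if they differ. Every departure from $B$ is either joint or a hold, so
$$H(j(T))\le\sum_{t\le T}\xi_t+\beta(T-i(T)). \tag{8}$$

Consider $l$ slots that start from independent desires. On full arcs, the left-turn sums determine the through sums. The vector $w$ of initial left-turn sums has at most $(l^{d+1}+1)^{2(d+1)}\le l^{4(d+1)^2}$ possible values.

Let $x_k$ indicate a left turn in position $k$. When the head leaves and a vehicle with indicator $x_{l+1}$ enters, $W_q$ becomes
$$\sum_{k=1}^l(k-1)^qx_k-\mathbf 1\{q=0\}\,x_1+l^qx_{l+1}.$$
By the binomial theorem, this is a function of $W_0,\dots,W_q$, $x_1$ and $x_{l+1}$ alone.

For each fixed $w$, define a fictitious run that starts with the sums set to $w$, whether or not these are their true values, and updates them by this function. Extend the rule to all integer inputs in any work conserving way. The true run is one of the fictitious runs.

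Condition on the random choices and on all desires with index above $l$. In a fictitious run, decisions then depend only on desires that have already reached a head. All heads in these $l$ slots have index at most $l$, and in each slot $t\ge2$ at least one head is new. Consequently $\xi_t$ has conditional mean one. Indeed, the mean is $p_\omega h(\omega)$ if one head is new, and $\sum_\omega p_\omega^2h(\omega)$ if both are.

Put $z=3\beta(d+1)\sqrt{l\log l}$. The Azuma–Hoeffding inequality and a union bound over $w$ show that the true run satisfies
$$\mathbb P\Big(\sum_{t=1}^l\xi_t>l+\beta+z\Big)\le l^{4(d+1)^2}\,l^{-18(d+1)^2}\le l^{-11}.$$
Apply Lemma 7 to the probability of this event given the desires. Over any $l$ consecutive slots after time $l^4$, the sum of the $\xi_t$ has mean at most $l+2\beta+z$. Now (8) gives
$$2r_B\le1+(2\beta+z)/l+\beta(1-r_A).$$
Multiplying by $p$ gives one half of (7). The other follows by exchanging the approaches.

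*Instability.* Suppose $\lambda_a>r_a$ for both $a$. On each approach, arrivals minus the departures of the full-arc system tend to infinity linearly, almost surely. From sufficiently long initial queues, there is therefore a positive probability that both arcs stay full forever and both queues grow linearly. This violates (1). ∎

Up to its error term, (7) is the description of $\Lambda_1$ in Corollary 1. Define the *balanced capacity* of a controller as the supremum of those $x$ for which it stabilizes $(x,x)$.

**Corollary 3.** *Fix $p$ and $d$, and let $l\to\infty$. Every symmetric position weighted rule of degree $d$ has balanced capacity at most $\bar r+o(1)$. The balanced capacity of SABP tends to $1/\sigma(1,1)$, which is strictly larger than $\bar r$. For $p=1/2$, these two values are $3/4$ and $1/(2-\gamma)>0.828$.*

**Proof.** Symmetry gives $r_A=r_B$, so the first claim follows from Theorem 5.1. The limit for SABP follows from Theorems 2.1 and 4.1.

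For strictness, run the left-turn priority routine twice. If $X_{1:4}=\mathsf{LLTT}$ and $Y_{1:4}=\mathsf{TLLT}$, this takes six slots. In that case use the five phases $\mathsf{T,L,L,T,T}$ instead, which serve the same vehicles. The modified routine has sight four, and its rate exceeds $\bar r$ in both coordinates. ∎

The stability theorem of [11] concerns a continuum model, in which turning desires at a point are described by fractions. Corollary 3 shows that throughput maximality does not carry over to individual vehicles that block one another on a shared lane.

## 6 Conclusion and outlook

On a shared lane, the capacity region depends on what the controller can see. For two opposing approaches, every additional visible vehicle enlarges the region, and the worst-case loss from finite sight is $l^{-1/2+o(1)}$. SABP attains this rate by using the order of the announced desires. On long, full arcs, position weights of fixed polynomial degree discard almost all of the useful information in that order.

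A factor $\sqrt{\log l}$ remains between the two bounds of Corollary 2. The lower bound arises near saturation, and the true rate at a fixed interior load remains open. Our results also assume that the signal can switch after every vehicle, which suits connected vehicles better than conventional signals. Lost time, turn bays and networks of intersections are natural directions for further work.
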